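# The exact stability condition for RKHSs generated by rational orthonormal bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernels for linear system identification are often designed by assigning eigenvalues to Laguerre, Kautz or general Takenaka–Malmquist functions. We determine which of these designs are BIBO stable. For arbitrary poles and nonincreasing eigenvalues $\lambda_n$, the reproducing kernel Hilbert space (RKHS) lies in $\ell_1$ if and only if $\sum_n\lambda_n(\tau_n-\tau_{n-1})<\infty$. Here $\tau_n$ is the peak group delay of the all-pass filter built from the first $n$ poles. This is a special case of a two-sided formula, with absolute constants, for the $\ell_\infty\to\ell_1$ norm of any positive mixture of such kernels. The formula also holds in continuous time, and a companion formula decides when the Gaussian prior has stable sample paths. For eigenvalues in arbitrary order we give a sufficient condition valid for every rational basis of this class, and we characterize the bases for which it is also necessary. In particular, a Laguerre or Kautz kernel is stable if and only if $\sum_n\sup_{m\ge n}\lambda_m<\infty$.

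## 1 Introduction

Regularized system identification searches for an impulse response in an RKHS [17]. The kernel is called stable when this space contains only absolutely summable sequences. Stability is equivalent to boundedness of the kernel as an operator from $\ell_\infty$ to $\ell_1$ [7].

Knowledge of slow modes or resonances is naturally expressed through the Mercer expansion $K=\sum_n\lambda_n\rho_n\rho_n^*$. The eigenvectors $\rho_n$ are taken to be rational orthonormal functions with chosen poles [8, 9, 10]. Bisiacco and Pillonetto [5, Section 5] asked which eigenvalues make such a kernel stable. They showed that stability is equivalent to finiteness of $\sup_u\sum_n\lambda_n|\langle\rho_n,u\rangle|^2$ over all sign sequences $u$; see also [6]. This supremum cannot be read off from the poles. Their two explicit tests, the necessary condition $\sum_n\lambda_n<\infty$ and the sufficient condition $\sum_n\lambda_n\|\rho_n\|_1^2<\infty$, differ by a factor $n$ already for Laguerre functions. This paper evaluates the supremum, and makes three contributions.

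First, we obtain an explicit necessary and sufficient condition for every pole sequence and every nonincreasing eigenvalue sequence. It also covers arbitrary sums and integrals of such kernels, which arise when several bases are combined or the poles are given a prior. The deciding quantity is the distribution of the group delay of the underlying all-pass filters.

The closest earlier result known to us is due to Jacob, Partington, Pott, Rydhe and Schwenninger [11]. The case $q=2$ of their theorem on Laplace–Carleson embeddings of $L_\infty$ settles, in our terms, mixtures of first-order models. We borrow their idea of testing with a different sinusoid on each time scale. Our theorem allows models of all orders, with repeated or clustered poles, and its constants do not depend on the order. For a single model with $n$ poles of modulus at most $r$, Baranov and Zarouf bounded the ratio of the $\ell_1$ and $\ell_2$ norms by a multiple of $\sqrt{n/(1-r)}$. This was recently shown to be sharp for the worst pole configuration [2].

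Second, we show that the same delay distribution describes finite trace, bounded frequency responses, and almost sure stability of the Gaussian prior. The last property was characterized through the kernel diagonal in [13]; see also [16]. Here it is expressed through poles and eigenvalues.

Third, we remove the ordering of the eigenvalues. The delay condition remains sufficient, and we identify exactly the bases for which it remains necessary. They include all Laguerre, Kautz and generalized orthonormal bases.

Section 2 sets up the notation. Sections 3, 4 and 5 present the three contributions, and Section 6 concludes. The proofs are in the Appendix.

## 2 Overview of stable kernels and rational bases

Sequences are complex and indexed by $t=0,1,\dots$. We identify $f$ with $f(z)=\sum_tf_tz^t$, so that $z$ is the unit delay. Passing to complex scalars does not affect the stability of a real kernel. The mean of a function over $[-\pi,\pi]$ is denoted by $\mathbf M$. Unless otherwise stated, $X\lesssim Y$ means $X\le CY$ with an absolute constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Infinite values are allowed.

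For a positive semidefinite kernel $K$ with RKHS $\mathcal H$, put
$$
\|K\|=\sup\{u^*Ku:\ u\text{ finitely supported},\ \|u\|_\infty\le1\}=\sup_{\|f\|_{\mathcal H}\le1}\|f\|_1^2 .
$$
The equality follows from the reproducing property. This is the $\ell_\infty\to\ell_1$ norm of $K$, and by the closed graph theorem $K$ is stable if and only if $\|K\|<\infty$. The norm is monotone in the positive semidefinite order.

Given $a_1,a_2,\dots$ in the open unit disc $\mathbb D$, set $B_0=1$ and
$$
B_n(z)=\prod_{k=1}^n\frac{z-a_k}{1-\bar a_kz},\qquad 
\rho_n(z)=\frac{\sqrt{1-|a_n|^2}}{1-\bar a_nz}\,B_{n-1}(z).
$$
The $B_n$ are all-pass filters, and the $\rho_n$ are the orthonormal Takenaka–Malmquist (TM) functions [10]. We call the $a_k$ poles, although the system poles are their conjugates. The $\rho_n$ are complete when $\sum_k(1-|a_k|)=\infty$, but completeness will not be needed.

For $B=B_n$, let $V_B=\operatorname{span}\{\rho_1,\dots,\rho_n\}=\ell_2\ominus B\ell_2$, and let $\Pi_B$ be the orthogonal projection onto $V_B$. This space is the linear model with poles $a_1,\dots,a_n$. Its reproducing kernel in the variable $z$ is
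$$
k_w(z)=\sum_{k=1}^n\rho_k(z)\overline{\rho_k(w)}=\frac{1-B(z)\overline{B(w)}}{1-z\bar w}.\tag{1}
$$
The *group delay* of $B$ is the derivative of its phase:
$$
D_B(\omega)=|B'(e^{i\omega})|=\sum_{k=1}^nP_{a_k}(\omega)=\sum_{k=1}^n|\rho_k(e^{i\omega})|^2,
\qquad P_a(\omega)=\frac{1-|a|^2}{|e^{i\omega}-a|^2}.\tag{2}
$$
Note that $\mathbf MD_B=n$. We write $D_n=D_{B_n}$ and $\tau_n=\max_\omega D_n(\omega)$, with $D_0=0$.

## 3 The necessary and sufficient stability condition in terms of group delay

### 3.1 Mixtures of rational models

Let $\mu$ be a $\sigma$-finite Borel measure on the all-pass filters, parametrized by their pole lists in $\bigcup_{n\ge1}\mathbb D^n$. We study the kernels
$$
K=\int\Pi_B\,d\mu(B).\tag{3}
$$
If $b_s$ is the impulse response of $B$, then $(\Pi_B)_{tt}=\sum_{s>t}|b_s|^2$. All entries of (3) are therefore well defined when $K_{00}<\infty$, which we assume.

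For a probability measure $\mu$, (3) is the covariance of the prior that first draws the order and the poles, and then draws white expansion coefficients. The class is closed under positive mixtures. It contains every TM kernel with $\lambda_n\downarrow0$, because
$$
\sum_n\lambda_n\rho_n\rho_n^*=\sum_n(\lambda_n-\lambda_{n+1})\Pi_{B_n}.\tag{4}
$$

Define the *delay profile*
$$
\Lambda(t,\omega)=\mu\{B:\ D_B(\omega)>t\},\qquad t>0 .
$$
It is the total weight of the models that delay frequency $\omega$ by more than $t$. The main result is the following.

**Theorem 1 (Stability of rational mixtures).** *Every kernel of the form (3) satisfies*
$$
\|K\|\ \asymp\ S:=\int_0^\infty\sup_\omega\Lambda(t,\omega)\,dt .\tag{5}
$$
*In particular, $\mathcal H\subset\ell_1$ if and only if $S<\infty$.*

The search over all sign sequences is thus replaced by a search over one frequency for each delay. The proof also shows that instability is always revealed by inputs made of damped sinusoids, one on each of a sequence of geometrically growing time windows.

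### 3.2 Kernels built on one basis

**Theorem 2 (Stability of TM kernels).** *For arbitrary poles and $\lambda_1\ge\lambda_2\ge\dots\ge0$,*
$$
\Big\|\sum_n\lambda_n\rho_n\rho_n^*\Big\|\ \asymp\ \sum_n\lambda_n(\tau_n-\tau_{n-1}).\tag{6}
$$

We discuss some consequences, assuming $\lambda_n\downarrow0$. The right side of (6) then equals $\sum_n(\lambda_n-\lambda_{n+1})\tau_n$.

*Poles away from the unit circle.* If $|a_k|\le r<1$, then $n\le\tau_n\le n(1+r)/(1-r)$. The kernel is stable if and only if $\sum_n\lambda_n<\infty$. The exact range for $\lambda_n=n^{-\nu}$ is therefore $\nu>1$, whereas [5] proposes decay exponents above 2.

*Real poles.* In this case $\tau_n\ge\frac12(D_n(0)+D_n(\pi))\ge\frac12\sum_{k\le n}(1-|a_k|)^{-1}$. The bound $\tau_n\le2\sum_{k\le n}(1-|a_k|)^{-1}$ holds for all poles. Hence
$$
\mathcal H\subset\ell_1\iff\sum_n\frac{\lambda_n}{1-|a_n|}<\infty .\tag{7}
$$
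It follows that no decay rate guarantees stability over the whole TM class. Given $0<\lambda_n\le1$, the poles $a_{2k}=0$, $a_{2k-1}=1-\lambda_{2k-1}$ give a complete basis and an unstable kernel. The power-law rule of [5] thus needs a restriction on the poles.

*Geometric decay.* If $\lambda_{n+1}\le q\lambda_n$ with $q<1$, then (7) holds for arbitrary complex poles, since $\tau_n\ge(1-|a_n|)^{-1}$. This also settles the kernels that place a DC or TC covariance $\alpha^{(m+n)/2}\varrho^{|m-n|}$, with $0<\alpha<1$ and $|\varrho|<1$, on the expansion coefficients [8, 9]. That matrix lies between two positive multiples of $\operatorname{diag}(\alpha^n)$.

*Spread resonances.* In general the pole arguments matter. List the roots of $z^{2^j}=1/2$ for $j=0,1,\dots$. Generation $j$ contributes at most $3\cdot2^j$ to the delay, so $\tau_n\le6n$. Finite trace again suffices, although the poles accumulate at every point of the unit circle.

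### 3.3 Uncertain poles

Theorem 1 does not follow from Theorem 2 by averaging, since the norm of a mixture can be far smaller than the average of the norms. The next example quantifies this for an uncertain resonance.

**Proposition 3 (Random resonance).** *Consider the Kautz kernel with the pole pair $re^{\pm i\theta}$ repeated, where the $n$-th pair has eigenvalue $\lambda_n\downarrow0$ and $\lambda_1>0$. Let $r\in[0,1)$ and $\theta$ be independent random variables. Suppose that $\theta$ has density proportional to $|\theta-\theta_0|^{\gamma-1}$ on $|\theta-\theta_0|\le\pi$, with $0<\gamma\le1$. The expected kernel is stable if and only if*
$$
\sum_n\lambda_n<\infty\quad\text{and}\quad\mathbb E\,(1-r)^{\gamma-1}<\infty .
$$

Averaging the norms would instead require $\mathbb E(1-r)^{-1}<\infty$.

### 3.4 Continuous time

For poles $-p_1,\dots,-p_n$ with $\operatorname{Re}p_k>0$, let $\Pi_B$ project $L_2(0,\infty)$ onto the span of the functions $t^je^{-p_kt}$, where $j$ is less than the multiplicity of $p_k$. The group delay is $D_B(\omega)=\sum_k2\operatorname{Re}p_k/|p_k+i\omega|^2$ for $\omega\in\mathbb R$. Given a $\sigma$-finite measure $\mu$ on pole lists, let $\|K\|$ be the supremum of $\int\|\Pi_Bu\|_2^2\,d\mu$ over compactly supported $u$ with $|u|\le1$.

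**Theorem 4 (Continuous time).** *With these definitions, (5) holds with the supremum taken over $\omega\in\mathbb R$.*

If $\mu$ charges only first-order filters, $\|K\|$ is the squared norm of a Laplace–Carleson embedding of $L_\infty$ into a weighted $L_2$ space. This is the case characterized in [11, Theorem 2.3].

## 4 Kernel classes described by the delay profile

We return to discrete time. A zero-mean Gaussian process with real covariance $K$ has paths in $\ell_1$ almost surely if and only if $\sum_t\sqrt{K_{tt}}<\infty$ [13]. Following [16], we call kernels satisfying this condition *Gaussian-stable*.

**Theorem 5 (Trace, frequency response and Gaussian stability).** *Every kernel of the form (3) satisfies*
$$
\sum_tK_{tt}=\int_0^\infty\mathbf M\Lambda(t,\cdot)\,dt,\tag{8}
$$
$$
\sup_{\|f\|_{\mathcal H}\le1}\ \sup_{z\in\mathbb D}|f(z)|^2=\sup_\omega\int_0^\infty\Lambda(t,\omega)\,dt,\tag{9}
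$$
$$
\sum_t\sqrt{K_{tt}}\ \asymp\ \int_0^\infty\big(\mathbf M\Lambda(t,\cdot)\big)^{1/2}dt .\tag{10}
$$

Four kernel classes are thus described by four mixed norms of one function. Bounded frequency responses (9) and BIBO stability (5) differ only in the order of the supremum and the integral.

This order matters. Take $a_k=(1-2^{-k})e^{i/k}$ and $\lambda_k=2^{-k}$. The kernel is unstable by (7). The right side of (9) is $\sup_\omega\sum_k\lambda_kP_{a_k}(\omega)$, which is finite. Indeed, each term is at most 2, and for each $\omega$ all terms but one are $O(k^44^{-k})$.

For one basis with $|a_k|\le r<1$ and $\lambda_n\downarrow0$, put $R=(1+r)/(1-r)$. Then $\lambda_{\lfloor Rt\rfloor+1}\le\Lambda(t,\omega)\le\lambda_{\lfloor t/R\rfloor+1}$. By (10), Gaussian stability is equivalent to $\sum_n\sqrt{\lambda_n}<\infty$. So $\nu>2$ is the exact range for the Gaussian prior, while $\nu>1$ is the exact range for the RKHS.

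## 5 Eigenvalues in arbitrary order

We now allow any bounded sequence $\lambda_n\ge0$. To include the real forms of Kautz functions, we also allow changes of basis within blocks. Fix integers $0=n_0<n_1<\cdots$. For each $k$, let $\{\varphi_n:n_{k-1}<n\le n_k\}$ be any orthonormal basis of $V_{B_{n_k}}\ominus V_{B_{n_{k-1}}}$. To each index $n$ in this block attach the *delay window*
$$
J_n=\big[\min_\omega D_{n_{k-1}}(\omega),\ \max_\omega D_{n_k}(\omega)\big),
$$
whose length $L_n$ is at least 1. Put
$$
K=\sum_n\lambda_n\varphi_n\varphi_n^*,\qquad W=\int_0^\infty\sup\{\lambda_n:\ t\in J_n\}\,dt .
$$
For blocks of size one and nonincreasing eigenvalues, $W$ is the right side of (6).

**Theorem 6 (Arbitrary eigenvalues).** *For every such basis and all eigenvalues, $\|K\|\lesssim W$. For a fixed basis, the following are equivalent:*

1. *for every eigenvalue sequence, $K$ is stable if and only if $W<\infty$;*
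2. *there is a constant $C$ such that $W\le C\|K\|$ for every eigenvalue sequence;*
3. *$\inf_n\|\varphi_n\|_1^2/L_n>0$.*

Condition 3 can fail. After any all-pass filter $B$, append the $N$ roots of $z^N=1/2$ and then the pole 0. The last TM function is $B(z)(z^N-\frac12)/(1-\frac12z^N)$. Its $\ell_1$ norm is at most $2\|B\|_1$, while its window has length at least $8N/3-\max D_B$. Repeating this step with rapidly growing $N$ violates condition 3.

The classical bases do satisfy it. A *generalized orthonormal basis* has the form $\varphi_{kd+i}=\psi_i\Theta^k$, $k\ge0$, where $\Theta$ is an all-pass filter of order $d$ and $\psi_1,\dots,\psi_d$ is an orthonormal basis of $V_\Theta$ [10]. Laguerre and Kautz bases correspond to $d=1$ and $d=2$.

**Theorem 7 (Laguerre, Kautz and generalized bases).** *Suppose that $\Theta$ has at least one nonzero pole. Then, with constants depending only on the basis,*
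$$
\|K\|\ \asymp\ \sum_n\ \sup_{m\ge n}\lambda_m .\tag{11}
$$
*Moreover, all choices $\lambda_n\in\{n^{-3/2},3n^{-3/2}\}$ give stable kernels, and some of them give kernels that are not absolutely summable.*

For example, let $\lambda_n=1/n$ when $n$ is a power of two and $\lambda_n=0$ otherwise. The kernel is stable for the FIR basis, but unstable for every nonzero Laguerre pole, however small.

Formula (11) also gives the cost of a Mercer truncation. For nonincreasing eigenvalues, the largest squared $\ell_1$ error on the unit ball of $\mathcal H$ after keeping $N$ terms is comparable to $N\lambda_{N+1}+\sum_{n>N}\lambda_n$.

Stable kernels that are not absolutely summable were first obtained by a dedicated construction in [4]. Theorem 7 shows that they already occur among Laguerre kernels.

## 6 Conclusions

For rational orthonormal bases with ordered eigenvalues, and for all mixtures of the resulting kernels, RKHS stability is decided by the distribution of group delay. No assumption on the poles is needed. The same distribution decides stability of the Gaussian prior. For unordered eigenvalues the answer is complete for all classical bases. For bases violating condition 3 of Theorem 6, the delay test is only sufficient, and we give no explicit replacement.

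## 7 Appendix

One elementary fact is used twice. Let $u^{(1)},\dots,u^{(k)}$ be finitely supported and bounded by 1, with disjoint supports. Averaging the quadratic form over the inputs $\sum_j\pm u^{(j)}$ gives
$$
\|K\|\ge\sum_j u^{(j)*}Ku^{(j)}.\tag{12}
$$

### 7.1 Proof of Theorem 1

Write $\Lambda^*(t)=\sup_\omega\Lambda(t,\omega)$ and $x(z)=(1-|z|^2)^{-1}$. Define
$$
m(x)=\sup_{z:\,x(z)=x}\mu\{B:\ |B(z)|<3/4\},\qquad Q=\int_1^\infty m(x)\,dx .
$$
By Fatou's lemma $m$ is lower semicontinuous, hence measurable. We prove $\|K\|\lesssim S\lesssim Q\lesssim\|K\|$. The first step uses a dyadic decomposition of the kind familiar from Hankel operators [14]. The second is related to Ahern's comparisons between the modulus and the derivative of an inner function [1].

**1. $\|K\|\lesssim S$.**

We may assume $S<\infty$. By (1), (2) and Cauchy–Schwarz,
$$
|B(e^{i\omega})-B(e^{i(\omega-h)})|\le\min\Big\{2,\ |h|\sqrt{D_B(\omega)D_B(\omega-h)}\Big\}.
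$$
The square root is at most the larger of the two delays. Hence, for every $\omega$,
$$
\int|B(e^{i\omega})-B(e^{i(\omega-h)})|^{3/2}d\mu
\le2\sup_{\omega'}\int\min\{2,|h|D_B(\omega')\}^{3/2}d\mu
\le3|h|^{3/2}\!\int_0^{2/|h|}\!t^{1/2}\Lambda^*(t)\,dt.\tag{13}
$$

For $j\ge0$, let $F_j(h)$ be the Jackson kernel proportional to $(\sin(Lh/2)/\sin(h/2))^4$, with $L=\lceil2^{j-1}\rceil$ and $\mathbf MF_j=1$. It has degree less than $2^j$, and $F_j(h)\lesssim2^j(1+2^j|h|)^{-4}$ for $|h|\le\pi$. In particular $\sum_j2^jF_j(h)\lesssim h^{-2}$. On the unit circle put
$$
g_j=|B-F_j*B|\le2,\qquad s_j=2^j\sup_\omega\int g_j(\omega)^{3/2}d\mu .
$$
Jensen's inequality and (13) give
$$
\sum_js_j\lesssim\int_0^\infty h^{-1/2}\int_0^{2/h}t^{1/2}\Lambda^*(t)\,dt\,dh=2\sqrt2\,S.\tag{14}
$$

Let $u$ be finitely supported with $\|u\|_\infty\le1$. Let $u_j$ be its restriction to $2^j\le t+1<2^{j+1}$, so that $\|u_j\|_2\le2^{j/2}$. If $\mathcal P_-$ is the projection onto negative Fourier frequencies, then $\Pi_Bu=B\,\mathcal P_-(\bar Bu)$. The polynomial $F_j*B$ has degree at most $2^j-1$, so $\mathcal P_-(\overline{F_j*B}\,u_j)=0$. Consequently
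$$
u^*Ku=\int\Big\|\mathcal P_-\sum_j\overline{(B-F_j*B)}\,u_j\Big\|_2^2d\mu
\le2\sum_{j\le k}\mathbf M\Big[|u_j||u_k|\int g_jg_k\,d\mu\Big].
$$
Apply Hölder's inequality with exponents $3$ and $3/2$, and use $g_j^3\le2^{3/2}g_j^{3/2}$. For every $\omega$ this gives
$$
\int g_jg_k\,d\mu\le\sqrt2\,(2^{-j}s_j)^{1/3}(2^{-k}s_k)^{2/3}.
$$
Since $\mathbf M[|u_j||u_k|]\le2^{(j+k)/2}$, we obtain
$$
u^*Ku\lesssim\sum_{j\le k}2^{-(k-j)/6}s_j^{1/3}s_k^{2/3}\le\sum_{j\le k}2^{-(k-j)/6}(s_j+s_k)\lesssim\sum_js_j .
$$
Together with (14), this proves the first inequality.

**2. $S\lesssim Q$.**

Use the coordinates $x=x(z)$ and $\theta=\arg z$ on $\mathbb D$, and let $dA$ be area measure. The measure
$$
d\eta=\frac{dA(z)}{\pi(1-|z|^2)^2}=\frac{dx\,d\theta}{2\pi}
$$
is invariant under automorphisms of the disc.

**Lemma 8.** *If $T>0$ and $D_B(\omega)>8T$, then*
$$
\int_{\{|B(z)|<3/4,\ x(z)>T/2\}}\min\{1,P_z(\omega)/T\}\,d\eta(z)\ge\frac1{16}.
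$$

*Proof.* For $w\in\mathbb D$, the function $(B-w)/(1-\bar wB)$ is a finite Blaschke product whose zeros solve $B(z)=w$. By (2) and the chain rule,
$$
\sum_{B(z)=w}P_z(\omega)=P_w\big(\arg B(e^{i\omega})\big)\,D_B(\omega).
$$
Integrate over $|w|<1/2$. The Poisson kernel is harmonic in $w$ and equals 1 at $w=0$. The area formula therefore gives
$$
\frac\pi4D_B(\omega)=\int_{\{|B|<1/2\}}P_z(\omega)|B'(z)|^2dA(z).
$$
Since $|B'(z)|\le(1-|z|^2)^{-1}$, we get $D_B(\omega)\le4\int_{\{|B|<1/2\}}P_z(\omega)\,d\eta$. The region $x\le T$ contributes at most $T$ to this integral, because $P_z(\omega)$ has mean 1 in $\theta$. Hence
$$
\int_\Omega P_z(\omega)\,d\eta>T,\qquad\Omega=\{|B|<1/2,\ x>T\}.
$$
If $P_z(\omega)\le T$ throughout $\Omega$, the claim follows.

Otherwise, choose $z_0\in\Omega$ with $P_{z_0}(\omega)>T$. The disc $|z-z_0|<\frac13|1-\bar z_0z|$ has $\eta$-measure $1/8$. On it we have $x(z)\ge x(z_0)/2$. The Schwarz–Pick lemma gives $|B(z)|<5/7$ there, and Harnack's inequality gives $P_z(\omega)>T/2$. This disc alone contributes at least $1/16$. $\square$

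For $|\theta-\omega|\le\pi$ we have $|e^{i\omega}-z|\ge|\theta-\omega|/\pi$, and thus
$$
P_z(\omega)\le\frac{\pi^2}{x\,|\theta-\omega|^2}.\tag{15}
$$
The mean in $\theta$ of $\min\{1,P_z(\omega)/T\}$ is therefore at most $2(xT)^{-1/2}$. Integrating Lemma 8 with respect to $\mu$ yields
$$
\Lambda^*(8T)\le32\int_{\max\{1,T/2\}}^\infty m(x)(xT)^{-1/2}dx .
$$
It follows that
$$
S=8\int_0^\infty\Lambda^*(8T)\,dT\lesssim\int_1^\infty m(x)x^{-1/2}\int_0^{2x}T^{-1/2}dT\,dx\lesssim Q .
$$

**3. $Q\lesssim\|K\|$.**

Fix $z\in\mathbb D$, put $x=x(z)$, and let $e=(\bar z^{\,t})_{t\ge0}$. By (1), $\|\Pi_Be\|_2^2=(1-|B(z)|^2)x$. Let $u$ be the restriction of $e$ to
$$
E(x)=\{t:\ x/8\le t+1<8x\}.
$$
Then $\|u\|_\infty\le1$, and
$$
\|e-u\|_2^2\le x/8+x(1-1/x)^{7x}<0.13\,x .
$$
If $|B(z)|<3/4$, it follows that $\|\Pi_Bu\|_2\ge(\sqrt{7/16}-\sqrt{0.13})\sqrt x\ge\sqrt x/4$. Hence
$$
u^*Ku\ge\frac x{16}\,\mu\{B:\ |B(z)|<3/4\}.
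$$
For $y\in[1,64)$, the windows $E(64^jy)$, $j\ge0$, are disjoint. We may choose $\arg z$ separately in each window. By (12),
$$
16\|K\|\ge\sum_{j\ge0}64^jy\ m(64^jy).
$$
Integrating against $dy/y$ over $[1,64)$ gives $Q\le16\log(64)\,\|K\|$. This completes the proof. $\square$

### 7.2 Proof of Theorem 2

If $\lambda_n\not\to0$, both sides of (6) are infinite. Indeed $\tau_n\ge n$, and $\|K\|\ge\sum_tK_{tt}=\sum_n\lambda_n$ by (12).

Otherwise (4) applies. Then $\Lambda(t,\omega)=\lambda_n$, where $n$ is the least index with $D_n(\omega)>t$, and $\Lambda(t,\omega)=0$ if there is no such index. By monotonicity, $\Lambda^*(t)=\lambda_n$ for $\tau_{n-1}\le t<\tau_n$. Theorem 1 gives (6). $\square$

### 7.3 Proof of Proposition 3

Put $a=re^{i\theta}$, $\varepsilon=1-r$ and $D=P_a+P_{\bar a}$. Then
$$
\Lambda(t,\omega)=\sum_n(\lambda_n-\lambda_{n+1})\,\mathbb P\{nD(\omega)>t\},
$$
and so
$$
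\Big(\sum_n\lambda_n\Big)\mathbb ED(\theta_0)\le S\le\Big(\sum_n\lambda_n\Big)\int_0^\infty\sup_\omega\mathbb P\{D(\omega)>y\}\,dy .
$$

Condition on $r$. The event $|\theta-\theta_0|\le\varepsilon$ has probability comparable to $\varepsilon^\gamma$, and on it $D(\theta_0)\gtrsim1/\varepsilon$. Thus $\mathbb ED(\theta_0)\gtrsim\mathbb E\varepsilon^{\gamma-1}$.

Conversely, $D(\omega)>y$ forces $y<4/\varepsilon$. By (15), it also forces $\theta$ to lie within $C\sqrt{\varepsilon/y}$ of $\omega$ or $-\omega$ on the circle. This has conditional probability $\lesssim(\varepsilon/y)^{\gamma/2}$, uniformly in $\omega$. Integrating over $y<4/\varepsilon$ gives a bound $\lesssim\varepsilon^{\gamma-1}$. Hence $S\asymp(\sum_n\lambda_n)\,\mathbb E\varepsilon^{\gamma-1}$, and Theorem 1 applies. $\square$

### 7.4 Proof of Theorem 4

Both sides of (5) commute with increasing limits of $\mu$. We may therefore assume that $\mu$ is finite, that the orders are bounded, and that all $p_k$ lie in a compact subset of the open right half-plane. For $h>0$, let $K^h$, $D^h_B$ and $S^h$ be the discrete objects with $\bar a_k=e^{-hp_k}$.

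The continuous TM function $\rho_n$ is the convolution of $\sqrt{2\operatorname{Re}p_n}\,e^{-p_nt}$ with the measures $-\delta+2\operatorname{Re}p_k\,e^{-p_kt}dt$ for $k<n$. The discrete function $\rho_n^h$ is the convolution of $\sqrt{1-|a_n|^2}\,\bar a_n^t$ with the sequences $-a_k\delta+(1-|a_k|^2)\bar a_k^{t-1}\mathbf 1_{t\ge1}$.

After scaling, the discrete convolutions are Riemann sums for the continuous ones, with uniform exponential decay. Hence $h^{-1/2}\rho_n^h(\lfloor t/h\rfloor)\to\rho_n(t)$ in $L_1$, uniformly in the poles. It follows that $h^{-1}K^h_{\lfloor s/h\rfloor\lfloor t/h\rfloor}\to K(s,t)$ in $L_1((0,\infty)^2)$. This step kernel has norm $h\|K^h\|$, so $h\|K^h\|\to\|K\|$.

Next,
$$
hD_B^h(-h\omega)=\sum_k\frac{h(1-e^{-2h\operatorname{Re}p_k})}{|1-e^{-h(p_k+i\omega)}|^2}.
$$
This converges to $D_B(\omega)$ uniformly for bounded $\omega$, and both functions are uniformly $O(\omega^{-2})$ on $|\omega|\le\pi/h$. Given $\delta>0$, for small $h$ they differ by less than $\delta$ on that interval, and $D_B<\delta$ outside it. The supremum of the discrete profile at $t/h$ then lies between $\Lambda^*(t+\delta)$ and $\Lambda^*(t-\delta)$, where $\Lambda^*$ equals the mass of $\mu$ at nonpositive arguments. Thus $hS^h\to S$.

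The constants in Theorem 1 do not depend on $h$, so (5) passes to the limit. $\square$

### 7.5 Proof of Theorem 5

Formula (8) follows from $\operatorname{tr}\Pi_B=\mathbf MD_B$ and $\int D_B(\omega)\,d\mu=\int_0^\infty\Lambda(t,\omega)\,dt$.

For (9), the squared norm of the functional $f\mapsto f(z)$ on $\mathcal H$ is $\int\sum_k|\rho_k(z)|^2d\mu$, where the sum runs over the TM basis of $V_B$. By subharmonicity the integrand is at most $\mathbf M[P_zD_B]$. This gives one inequality. Fatou's lemma as $z\to e^{i\omega}$ gives the other.

For (10), let $\chi(y)=y^3/(1+y)^2$. This function is increasing and convex on $[0,\infty)$, with $\chi(0)=0$ and $\chi(y)\asymp y-\sin y$.

**Lemma 9.** *Let $B$ have impulse response $b_s$. For every $h>0$,*
$$
\mathbf M\mathbf 1_{\{D_B>2/h\}}\ \lesssim\ \sum_s|b_s|^2\chi(sh)\ \lesssim\ \mathbf M\chi(hD_B).
$$

*Proof.* Let $n$ be the order of $B$, and put $G(\omega)=\int_\omega^{\omega+h}D_B$. Then $B(e^{i(\omega+h)})\overline{B(e^{i\omega})}=e^{iG(\omega)}$. Parseval's identity gives $\sum_s|b_s|^2e^{ish}=\mathbf Me^{iG}$. Since $zB'=D_BB$ on the circle, it also gives $\sum_s|b_s|^2sh=nh=\mathbf MG$. Subtracting the imaginary part of the first identity from the second, we find
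$$
\sum_s|b_s|^2\chi(sh)\asymp\mathbf M\chi(G).\tag{16}
$$
Jensen's inequality now gives the upper bound.

For the lower bound, first let $h\ge1$. Markov's inequality gives $\mathbf M\mathbf 1_{\{D_B>2/h\}}\le nh/2$. Also $\sum_s|b_s|^2\chi(sh)\ge nh/4$, because $\chi(y)\ge y/4$ for $y\ge1$.

Now let $h<1$. Split $D_B=D^{\rm far}+D^{\rm near}$, according as $1-|a_k|\ge h$ or $1-|a_k|<h$. If $D_B>2/h$, one of the two parts exceeds $1/h$.

For a far pole, $P_a\ge P_a(\omega)/4$ on $[\omega,\omega+h]$. So $D^{\rm far}(\omega)>1/h$ implies $G(\omega)\ge1/4$. Hence $\mathbf M\mathbf 1_{\{D^{\rm far}>1/h\}}\lesssim\mathbf M\chi(G)$.

If there are $n'$ near poles, Markov's inequality gives $\mathbf M\mathbf 1_{\{D^{\rm near}>1/h\}}\le n'h$. Let $a$ be a near pole and put $\varepsilon=1-|a|$. Whenever the arc $[\omega,\omega+h]$ contains $\arg a$, it contains an arc of length $\varepsilon/2$ ending at $\arg a$. On this arc $P_a\ge4/(9\varepsilon)$. Thus $a$ contributes at least $2/9$ to $G(\omega)$ on a set of frequencies of length $h$. Since $\chi$ is superadditive, $\mathbf M\chi(G)\gtrsim n'h$. With (16), this proves the lower bound. $\square$

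For a measure $\sigma$ on $(0,\infty)$, put $N(\sigma)=\int_0^\infty\sigma((T,\infty))^{1/2}dT$. Then
$$
N(\sigma)\asymp\int_0^\infty\Big(\int\chi(y/T)\,d\sigma(y)\Big)^{1/2}dT.\tag{17}
$$
One direction follows from $\chi\ge1/4$ on $[1,\infty)$. For the other, bound the inner integral by $\sum_{k\in\mathbb Z}\chi(2^{k+1})\,\sigma((2^kT,\infty))$. Then use subadditivity of the square root and $\sum_{k\in\mathbb Z}2^{-k}\chi(2^{k+1})^{1/2}<\infty$.

Let $\sigma_1$ give mass $\int|b_s|^2d\mu$ to each integer $s\ge1$. Let $\sigma_2$ be the distribution of $D_B(\omega)$ under $d\mu\,d\omega/2\pi$. The two sides of (10) are $N(\sigma_1)$ and $N(\sigma_2)$. Integrating Lemma 9 with $h=1/T$ gives
$$
\sigma_2((2T,\infty))\lesssim\int\chi(y/T)\,d\sigma_1\lesssim\int\chi(y/T)\,d\sigma_2 .
$$
By (17), $N(\sigma_2)\lesssim N(\sigma_1)\lesssim N(\sigma_2)$. $\square$

### 7.6 Proof of Theorem 6

The next lemma rests on a known Bernstein inequality for rational functions. We include its proof, which uses the integral representation of [3].

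**Lemma 10.** *Let $p<q$, $\alpha=\min D_p$ and $L=\max D_q-\alpha$. Every $f\in V_{B_q}\ominus V_{B_p}$ satisfies*
$$
\sum_t(t-\alpha)^2|f_t|^2\le4L^2\|f\|_2^2,\qquad\|f\|_1^2\lesssim L\|f\|_2^2 .
$$

*Proof.* Write $f=B_pg$ with $g\in V_B$ and $B=B_q/B_p$. Then $D_B\le L$ and $|D_p-\alpha|\le L$.

By (1), $zk_w^2-z(1-\bar wz)^{-2}$ belongs to $B\ell_2$. Hence $g'(w)=\langle g,zk_w^2\rangle$ for $w\in\mathbb D$, and by continuity for $|w|=1$. On the circle, Cauchy–Schwarz and (2) give $|g'(w)|^2\le L\,\mathbf M[|g|^2|k_w|^2]$. Average over $w$ and use $|k_w(z)|=|k_z(w)|$ to get $\|g'\|_2\le L\|g\|_2$.

On the circle, $zf'-\alpha f=B_p\big((D_p-\alpha)g+zg'\big)$. This proves the first bound. Another application of Cauchy–Schwarz gives
$$
\|f\|_1^2\le5\|f\|_2^2\sum_t\big(1+(t-\alpha)^2/L^2\big)^{-1}\le5(1+\pi L)\|f\|_2^2 .
$$
Since $L\ge\mathbf MD_B\ge1$, the second bound follows. $\square$

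In proving inequalities between $\|K\|$ and $W$, monotone convergence lets us assume that only finitely many eigenvalues are nonzero. Note that
$$
K=\int_0^\infty\sum_{\lambda_n>y}\varphi_n\varphi_n^*\,dy,\qquad W=\int_0^\infty\Big|\bigcup_{\lambda_n>y}J_n\Big|\,dy.\tag{18}
$$

**Upper bound.** Fix $y$. Each connected component of $\bigcup_{\lambda_n>y}J_n$ has the form $[\min D_p,\max D_q)$, and the corresponding $\varphi_n$ lie in $V_{B_q}\ominus V_{B_p}$. By Lemma 10, the projection onto their span has norm at most a constant times the length of the component. Summing over components and integrating in $y$ gives $\|K\|\lesssim W$. In particular, 2 implies 1.

**1 implies 3.** If 3 fails, choose distinct indices $i_k$ with $\|\varphi_{i_k}\|_1^2\le4^{-k}L_{i_k}$. Put $\lambda_{i_k}=2^k/L_{i_k}\le1$ and set the other eigenvalues to zero. Then $\|K\|\le\sum_k2^{-k}$, but $W\ge2^k$ for every $k$.

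**3 implies 2.** Suppose $\|\varphi_n\|_1^2\ge\kappa L_n$ for all $n$, with $0<\kappa\le1$. Let $\alpha_n$ be the left endpoint of $J_n$. Put $A=256/\kappa$ and $I_n=[\alpha_n-AL_n,\alpha_n+AL_n]\supset J_n$. Lemma 10 gives
$$
\sum_{t\notin I_n}|\varphi_n(t)|\le2L_n\Big(\frac4{AL_n}\Big)^{1/2}=\frac14\sqrt{\kappa L_n}.
$$

Examine the indices with $\lambda_n>0$ in order of decreasing eigenvalue. Select $n$ if at most $\kappa L_n/16$ integers of $I_n$ belong to previously selected intervals. By Cauchy–Schwarz, these integers carry $\ell_1$ mass at most $\frac14\sqrt{\kappa L_n}$ of $\varphi_n$. The remaining integers of $I_n$ therefore carry mass at least $\frac12\sqrt{\kappa L_n}$. These remaining sets are disjoint for distinct selected indices. Applying (12) to the phases of the $\varphi_n$ on them gives
$$
\|K\|\ge\frac\kappa4\sum_{n\text{ selected}}\lambda_nL_n.\tag{19}
$$

Let $U_y$ be the set of integers in the selected intervals with $\lambda_n>y$. Every $I_n$ with $\lambda_n>y$, selected or not, contains at least $\kappa L_n/16$ points of $U_y$. By Vitali's covering lemma, these intervals have a disjoint subfamily whose triples cover their union. Therefore
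$$
\Big|\bigcup_{\lambda_n>y}J_n\Big|\le\frac{96A}\kappa\,\#U_y\le\frac{288A^2}\kappa\sum_{n\text{ selected},\ \lambda_n>y}L_n .
$$
Integrating in $y$ and using (18) and (19) proves 2. $\square$

### 7.7 Proof of Theorem 7

Constants in this proof depend on the basis. The delay $D_\Theta$ is not constant, since otherwise $\Theta$ would be a multiple of $z^d$. The window of $\psi_i\Theta^k$ is $[k\min D_\Theta,(k+1)\max D_\Theta)$. Hence $L_n\asymp n$ and $J_n\subset[0,Cn)$.

We verify condition 3 by a classical argument for powers of unimodular functions; see [12]. Choose an arc $\Gamma$ on which $|D_\Theta'|$ is bounded away from zero, and put
$$
v_t=\frac1{2\pi}\int_\Gamma\psi_i(e^{i\omega})\Theta(e^{i\omega})^ke^{-it\omega}d\omega .
$$
Van der Corput's lemma [18, Chapter VIII] states that, for smooth $\psi$ and smooth real $\phi$ with $|\phi''|\ge\beta>0$ on an interval $\Gamma$,
$$
\Big|\int_\Gamma\psi e^{i\phi}\Big|\lesssim\beta^{-1/2}\Big(\sup_\Gamma|\psi|+\int_\Gamma|\psi'|\Big).
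$$
Here $\phi''=kD_\Theta'$, so $\sup_t|v_t|\lesssim k^{-1/2}$ for $k\ge1$. By Parseval's identity, $\langle\psi_i\Theta^k,v\rangle=\frac1{2\pi}\int_\Gamma|\psi_i|^2$, which is positive and independent of $k$. Thus $\|\varphi_n\|_1^2\gtrsim n$, and Theorem 6 gives $\|K\|\asymp W$.

For every $y>0$, with the convention $\sup\emptyset=0$,
$$
\Big|\bigcup_{\lambda_n>y}J_n\Big|\asymp\sup\{n:\lambda_n>y\}=\#\Big\{n:\ \sup_{m\ge n}\lambda_m>y\Big\}.
$$
Integration in $y$ proves (11).

By (11), all kernels with $\lambda_n=(2+\epsilon_n)n^{-3/2}$ and $\epsilon_n=\pm1$ are stable. Suppose that all of them were absolutely summable. Put $X_n=n^{-3/2}\varphi_n\varphi_n^*$, and let $|X|_1$ denote the sum of the moduli of the entries of $X$. Subtracting the kernels for $\epsilon$ and $-\epsilon$ shows that $\epsilon\mapsto|\sum_n\epsilon_nX_n|_1$ is finite on $\{\pm1\}^{\mathbb N}$.

This function is lower semicontinuous, so by Baire's theorem it is bounded on a cylinder set. It is then bounded everywhere, because each $|X_n|_1$ is finite. For independent random signs, however, the inequalities of Khintchine and Minkowski give
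$$
\mathbb E\Big|\sum_n\epsilon_nX_n\Big|_1\gtrsim\sum_{s,t}\Big(\sum_n|X_n(s,t)|^2\Big)^{1/2}\ge\Big(\sum_nn^{-3}\|\varphi_n\|_1^4\Big)^{1/2}=\infty .
$$
This contradiction, which is Orlicz's argument for unconditionally convergent series [15], completes the proof. $\square$

## References

[1] P. Ahern. The mean modulus and the derivative of an inner function. *Indiana University Mathematics Journal*, 28, 1979.

[2] B. Auxemery, A. Borichev and R. Zarouf. Asymptotic sharpness of a Nikolskii type inequality for rational functions in the Wiener algebra. arXiv:2603.03908, 2026.

[3] A. Baranov and R. Zarouf. A model space approach to some classical inequalities for rational functions. arXiv:1310.1182, 2013.

[4] M. Bisiacco and G. Pillonetto. Kernel absolute summability is only sufficient for RKHS stability. arXiv:1909.02341, 2019.

[5] M. Bisiacco and G. Pillonetto. Mathematical foundations of stable RKHSs. arXiv:2005.02971, 2020.

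[6] M. Bisiacco and G. Pillonetto. On the stability test for reproducing kernel Hilbert spaces. arXiv:2305.02213, 2023.

[7] C. Carmeli, E. De Vito and A. Toigo. Vector valued reproducing kernel Hilbert spaces of integrable functions and Mercer theorem. *Analysis and Applications*, 4:377–408, 2006.

[8] T. Chen and L. Ljung. Regularized system identification using orthonormal basis functions. In *European Control Conference*, pages 1291–1296, 2015.

[9] M.A.H. Darwish, G. Pillonetto and R. Tóth. The quest for the right kernel in Bayesian impulse response identification: the use of OBFs. *Automatica*, 87:318–329, 2018.

[10] P. Heuberger, P. Van den Hof and B. Wahlberg. *Modelling and Identification with Rational Orthogonal Basis Functions*. Springer, 2005.

[11] B. Jacob, J.R. Partington, S. Pott, E. Rydhe and F.L. Schwenninger. Laplace–Carleson embeddings and infinity-norm admissibility. arXiv:2109.11465, 2021.

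[12] J.-P. Kahane. *Séries de Fourier absolument convergentes*. Springer, 1970.

[13] M. Khosravi and R.S. Smith. Diagonally square root integrable kernels in system identification. arXiv preprint, 2023.

[14] V.V. Peller. *Hankel Operators and Their Applications*. Springer, 2003.

[15] W. Orlicz. Über unbedingte Konvergenz in Funktionenräumen I. *Studia Mathematica*, 4, 1933.

[16] G. Pillonetto and M. Bisiacco. Stability-compatible kernels: beyond Gaussianity for impulse response estimation. arXiv:2611.24272, 2026.

[17] G. Pillonetto and G. De Nicolao. A new kernel-based approach for linear system identification. *Automatica*, 46(1):81–93, 2010.

[18] E.M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.
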